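# Exact Majority Votes of Linear Projections: A Threshold at Logarithmic Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zouzias and Vlachos decide which of two data points is closer to a query by a majority vote of $t$-dimensional linear projections. Their guarantee requires a gap between the two distances. We ask whether the gap can be removed, for all queries in $\mathbb R^d$ at once, if the projections may depend on the $n$ data points. For $t=o(\log n)$ and $d>3t$, we construct point sets that require $\exp(n^{2-o(1)})$ projections. For $t\ge C\log n$, with $C$ an absolute constant, we show that $O(n^5)$ projections suffice for every point set.

## 1 INTRODUCTION

The Johnson-Lindenstrauss (JL) lemma [5] maps $n$ points to dimension $O(\varepsilon^{-2}\log n)$ with distortion $1+\varepsilon$, and this is optimal for a wide range of $\varepsilon$ [8]. Zouzias and Vlachos [14] go below $\log n$ dimensions by using many projections and letting them vote. Given a set $\mathcal P\subset\mathbb R^d$, their vote identifies the closer of two points of $\mathcal P$ to any query, provided that the distances differ by a factor $1+\gamma$. Each projection has dimension $O(\gamma^{-2})$, whatever the size of $\mathcal P$.

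A vote only has to report an order, and a finite set has finitely many bisectors. So it is not clear that a gap is needed. Can low-dimensional projections, chosen with knowledge of $\mathcal P$, answer *every* comparison correctly? How many does this take?

We show that the dimension $\log n$ returns as a threshold. For $d>3t$ and $n\ge C^t$, some $n$-point sets need $\frac12\exp(n^2/C^t)$ projections of dimension $t$ (Theorem 3.1). For $t\ge C\log n$, polynomially many always suffice (Theorem 3.2). We also examine the two smallest dimensions. Planar projections need only polynomially many voters on integer data with polynomially bounded coordinates. One-dimensional projections always need a number exponential in the affine dimension of the data.

## 2 RELATED WORK

Voting over projections goes back to Kleinberg [7], who showed by a VC-dimension argument that $\widetilde O(d/\gamma^2)$ random lines resolve all comparisons with gap $\gamma$. Our Lemma 3.3 reuses that argument. The model studied here is that of [14], where $O(d\log(d/\gamma))$ random-sign matrices with $\Theta(\gamma^{-2})$ rows are shown to suffice. Cherapanamjeri and Nelson [4] obtain a stronger conclusion from $O(d)$ Gaussian matrices of this size. Arvanitakis et al. [1] use the $\Omega(\gamma)$ advantage of a random line to bound the VC dimension of triplet learning with a margin. The terminal embeddings of Narayanan and Nelson [10] handle all queries with one nonlinear map into dimension $O(\gamma^{-2}\log n)$. These bounds all diverge as $\gamma\to0$. Without a gap, a single Euclidean embedding can require dimension $\Omega(n)$, even for comparisons within $\mathcal P$ [2, 3]. We know of no earlier bounds for gap-free votes of projections over all queries.

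Two of our ingredients have classical sources. The balance condition behind the lower bound is a form of Plott's condition for equilibrium under majority rule [11]. The upper bound uses the invariance of a generalized inverse Gaussian law under $x\mapsto1/x$ [6].

## 3 OUR APPROACH

Let $\gamma\ge0$. A family of real $t\times d$ matrices $G_1,\dots,G_l$, called *voters* and not necessarily distinct, is *$\gamma$-correct* for $\mathcal P$ if the following holds. Whenever $p,p'\in\mathcal P$ and $q\in\mathbb R^d$ satisfy $(1+\gamma)\|p-q\|<\|p'-q\|$, we have
$$\|G_k(p-q)\|<\|G_k(p'-q)\|\quad\text{for more than } l/2 \text{ indices } k.$$
A $0$-correct family is *exact*. Norms are Euclidean or spectral. A *difference* is a nonzero vector $u=p'-p$ with $p,p'\in\mathcal P$.

With $v=p+p'-2q$ we have
$$\|G(p'-q)\|^2-\|G(p-q)\|^2=\langle Gu,Gv\rangle. \tag{1}$$
So exactness means that, for every difference $u$ and every $v$ with $\langle u,v\rangle>0$, most voters have $\langle G_ku,G_kv\rangle>0$.

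The intuition for both theorems is the same. Call $G$ an *expert* for $u$ if $G^{\mathsf T}Gu$ is a nonzero multiple of $u$. An expert for $u$ is right on all queries for that pair, and an exact family needs an expert for every difference (Remark 1). However, low-dimensional experts for one pair are biased on other pairs. We show that this bias can be made exponentially small in $t$, but cannot in general be removed. When it is well below $1/n^2$, it is harmless. Otherwise, further voters may be needed to offset it, and these introduce a bias of their own. A suitable point set forces this to repeat over many scales.

Our main theorem, proved in the appendix, makes the last step precise. We read $\ln(1/0)$ as $+\infty$.

**Theorem 3.1.** *There is an absolute constant $C>1$ with the following property. For all integers $t\ge1$, $d\ge3t+1$ and $n\ge C^t$, there is an $n$-point set $\mathcal P\subset\mathbb R^d$ such that, for every $0\le\gamma\le1$, every $\gamma$-correct family of $t\times d$ matrices has size*
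$$l\ \ge\ \tfrac12\exp\!\Big(C^{-t}\min\{n^2,\ \ln(1/\gamma)\}\Big).$$

The next theorem, proved in Section 4, shows that exponential decay in $t$ is unavoidable in such a bound.

**Theorem 3.2.** *There is an absolute constant $C'$ with the following property. Let $\mathcal P\subset\mathbb R^d$ have $n\ge2$ points, let $C'\ln n\le t\le n$, and let $0<\delta<1$. There is an explicit distribution on $t\times d$ matrices, depending on $\mathcal P$, such that*
$$l\ \ge\ C'\,(n/t)^4\big(\min\{d,n\}+\ln(n/\delta)\big)$$
*independent samples form an exact family with probability at least $1-\delta$.*

For $t>n$, the orthogonal projection onto the span of $\mathcal P$ is exact by itself.

**Remark 1.** Every exact family contains an expert for every difference $u$. Indeed, fix $v_0\perp u$. For each $c>0$, the majorities for $v_0+cu$ and $-v_0+cu$ share a voter, and it satisfies $|\langle Gu,Gv_0\rangle|<c\|Gu\|^2$. Letting $c\to0$ gives a voter with $0\ne G^{\mathsf T}Gu\perp v_0$. Since $u^\perp$ is not a finite union of proper subspaces, one voter does this for all $v_0$.

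In particular, $u$ lies in the row space of some voter. For affinely independent points, a $t$-dimensional space contains the differences of at most $\binom{t+1}2$ pairs. Hence $l\ge n(n-1)/(t(t+1))$ for such sets. It also follows that, for $t<d$, Gaussian matrices drawn independently of $\mathcal P$ almost surely fail to be exact.

**Discussion:** Consider the worst case over all $n$-point Euclidean sets. By Theorem 3.1, exactness needs at least $e^n/2$ voters when $t\le\ln n/\ln C$, and $\exp(n^{2-o(1)})$ voters when $t=o(\log n)$. By Theorem 3.2, it needs only $O(n^5)$ when $t\ge C'\ln n$. Thus the least dimension that permits polynomially many voters is $\Theta(\log n)$.

The lower bound also applies to positive gaps. For fixed $t$, the number of voters must grow as a power of $1/\gamma$ down to $\gamma=e^{-n^2}$. No training procedure can therefore guarantee a number of voters polynomial in $n$, $d$ and $\log(1/\gamma)$.

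We use the following form of the *VC theorem* [9]. For a class of events of VC dimension $V$, a sample of size $O(\zeta^{-2}(V+\ln(1/\delta)))$ estimates all their probabilities to within $\zeta$, with probability at least $1-\delta$.

**Lemma 3.3.** *Let $G$ be a random matrix with $\Pr(\langle Gu,Gv\rangle>0)\ge\frac12+\eta$, where $\eta>0$, for every difference $u$ and every $v$ with $\langle u,v\rangle>0$. Then $O(\eta^{-2}(d+\ln(n/\delta)))$ or more independent copies of $G$ form an exact family with probability at least $1-\delta$.*

*Proof.* For fixed $u$, the event in question says that $G^{\mathsf T}Gu$ lies in the open halfspace with normal $v$. These halfspaces have VC dimension $d$. Apply the VC theorem with accuracy $\eta/2$ and failure probability $\delta/n^2$, and take a union bound over $u$. □

## 4 AN EXACT PROJECTION MAP

The usual JL estimate of an inner product has the correct mean. A vote needs the correct median. We obtain it, up to an exponentially small error in probability, by making the number of rows random.

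Let $J_j$ be the Bessel function of integer order $j$. We use these standard facts, for $z,y>0$ [13, Chapters 2, 3 and 15]:

- $\sum_{j\in\mathbb Z}J_j(z)y^j=\exp\big(\frac z2(y-1/y)\big)$;
- $|J_j(z)|\le1$ for all $j$, and $|J_j(z)|\le(z/2)^j/j!$ for $j\ge0$;
- $J_j(z)>0$ when $j\ge z$.

For an integer $m\ge1$, choose $j\in\{6m,\dots,30m\}$ with probability proportional to
$$J_j(6m)\Big(\frac3{10m}\Big)^j(j-1)!.$$
Let $\Gamma$ be a $2j\times d$ matrix of independent standard Gaussians.

**Lemma 4.1.** *For all $a,b\in\mathbb R^d$,*
$$\Pr\big(\langle\Gamma a,\Gamma b\rangle\ge20m\langle a,b\rangle\big)\ \ge\ \tfrac12-50e^{-m/3}.$$

*Proof.* Given $j$, let $X\sim\chi^2_{2j}$, and put $R=X/(20m)$. Let $Z$ be an independent standard Gaussian. By rotation invariance, $\langle\Gamma a,\Gamma b\rangle-20m\langle a,b\rangle$ has the law of
$$\sqrt X\Big(2\sqrt{20m}\,\langle a,b\rangle\sinh\big(\tfrac12\ln R\big)+\sqrt{\|a\|^2\|b\|^2-\langle a,b\rangle^2}\;Z\Big).$$
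If $\ln R$ were symmetric about $0$, the bracket would be symmetric too. It therefore suffices to show that $\ln R$ is within total variation distance $50e^{-m/3}$ of a symmetric variable.

All densities and integrals below are with respect to $dx/x$ on $(0,\infty)$. The density of $R$ is proportional to
$$f(x)=e^{-10mx}\sum_{j=6m}^{30m}J_j(6m)(3x)^j.$$
Extending the sum to all $j\in\mathbb Z$ gives $g(x)=e^{-m(x+1/x)}$, which satisfies $g(x)=g(1/x)$. Integrating over $[1,5/4]$ shows that $\int g\ge\ln(5/4)\,e^{-2.05m}$. We bound $\int|f-g|$ in three parts.

First, the terms with $j>30m$ are positive, and their total integral is at most $\sum_{j>30m}0.9^j/j\le e^{-3m}$.

Second, for $x\ge1/2$, the terms with $j<6m$ have total absolute value at most $2e^{-10mx}(3x)^{6m}$. The integral of this function is
$$2\Big(\frac3{10m}\Big)^{6m}(6m-1)!\ \le\ 2e\,(1.8/e)^{6m}\ \le\ 6e^{-2.4m}.$$

Third, both $f(x)/x$ and $g(x)/x$ are nondecreasing on $(0,1/2]$. The integral of $f+g$ over this interval is thus at most
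$$f(\tfrac12)+g(\tfrac12)\ \le\ 2g(\tfrac12)+2e^{-5m}(3/2)^{6m}\ \le\ 4e^{-2.5m}.$$

Hence $\int|f-g|\le11e^{-2.4m}$. The normalized densities are at total variation distance at most $\int|f-g|\big/\int g\le50e^{-m/3}$. □

**Training the embedding:** Put $m=\lfloor t/120\rfloor$. Choose a uniformly random subset of $\lfloor t/2\rfloor$ points of $\mathcal P$. Let $E$ be its linear span and $\Pi$ the orthogonal projection onto $E^\perp$. Draw $\Gamma$ independently. The rows of the voter $G$ are an orthonormal basis of $E$, multiplied by $\sqrt{20m}$, followed by the rows of $\Gamma\Pi$. This gives at most $t/2+60m\le t$ rows, and we pad with zeros.

**Answering queries:** We take the unweighted majority of independent copies of $G$.

*Proof of Theorem 3.2.* Projecting $v$ orthogonally onto the span of $\mathcal P$ preserves its inner product with every difference. By composing all voters with this projection, we may assume $d\le n$.

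Let $u$ be a difference and let $\langle u,v\rangle>0$. Then
$$\langle Gu,Gv\rangle=20m\langle u,v\rangle+\Big[\langle\Gamma\Pi u,\Gamma\Pi v\rangle-20m\langle\Pi u,\Pi v\rangle\Big].$$
If both endpoints of $u$ are in the random subset, the bracket is zero and the vote is right. For large $C'$ we have $t\ge8$, and this event has probability at least $t^2/(16n^2)$. For any other subset, Lemma 4.1 shows that the bracket is nonnegative with probability at least $\frac12-50e^{-m/3}$. This is at least $\frac12-n^{-2}$ for large $C'$. The vote is therefore right with probability at least
$$\frac12+\frac{t^2}{32n^2}-\frac1{n^2}\ \ge\ \frac12+\frac{t^2}{64n^2}.$$
Lemma 3.3 completes the proof. □

## 5 THE LOWEST DIMENSIONS

### 5.1 Planar Projections

Exact families exist already for $t=2$, with a size that depends on the angles in the data. Let $\alpha$ be the smallest nonzero value of $|\sin\phi|$ or $|\cos\phi|$, as $\phi$ ranges over the angles between differences.

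**Proposition 5.1.** *Every set of $n\ge2$ points in $\mathbb R^d$ has an exact family of $O(n^8\alpha^{-2}(d+\ln n))$ matrices of size $2\times d$.*

*Proof.* Assume $d\ge2$. Let $U$ contain one unit vector from each line spanned by a difference. Put $N=|U|\le n^2$ and $\tau=\alpha/(8N)$. Choose $e\in U$ uniformly and an independent standard Gaussian vector $g$. Let $g'=g-\langle g,e\rangle e$.

If $|\langle g,e\rangle|\ge\tau$, the rows of $G$ are $g$ and $0$. Otherwise they are $g'$ and $\tau e$. The second case has probability $\mu\ge\tau/2$, which does not depend on $e$.

Fix $u\in U$ and a unit vector $v_0\perp u$. We bound $\Pr(\langle Gu,Gv_0\rangle\ge0)$ conditionally on $e$.

- If $e=u$, the probability is $\frac12+\frac\mu2$, since the inner product vanishes in the second case.
- If $e\perp u$, reflecting $g$ in $u^\perp$ negates the inner product. The probability is at least $\frac12$.
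- Otherwise, the components of $u$ and $v_0$ orthogonal to $e$ have length at least $\alpha$. For $v_0$ this follows from $\langle e,u\rangle^2+\langle e,v_0\rangle^2\le1$. The sign of $\langle Gu,Gv_0\rangle$ equals that of the symmetric variable $\langle g,u\rangle\langle g,v_0\rangle$, unless $|\langle g,e\rangle|<\tau$ and $\min\{|\langle g',u\rangle|,|\langle g',v_0\rangle|\}\le\tau$. By independence, this exception has probability at most $2\mu\tau/\alpha=\mu/(4N)$.

Averaging over $e$ gives at least $\frac12+\mu/(4N)\ge\frac12+\alpha/(64N^2)$. Every $v$ with $\langle u,v\rangle>0$ has the form $av_0+cu$ with $a\ge0$ and $c>0$, and $Gu\ne0$ almost surely. So Lemma 3.3 applies with $\eta=\alpha/(64N^2)$. □

For $\mathcal P\subset\{0,\dots,\Delta\}^d$ we have $\alpha\ge1/(d\Delta^2)$, so the family has size polynomial in $n$, $d$ and $\Delta$. For fixed $t$, the set constructed for Theorem 3.1 lies, after scaling and translation, in a grid of dimension $3t+1$ with $\Delta=2^{O(n^2)}$. Hence, **for every fixed $t\ge2$, the smallest exact family for that set has size $2^{\Theta(n^2)}$.**

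### 5.2 One-Dimensional Projections

Proposition 5.1 fails for lines, even when $\mathcal P$ is a regular simplex. The proof doubles a count along a chain of subspaces, a device also used for rank bounds in [12].

**Proposition 5.2.** *If the affine hull of $\mathcal P$ has dimension $r\ge1$, every exact family of $1\times d$ matrices has size at least $2^r-1$.*

*Proof.* Take linearly independent differences $u_1,\dots,u_r$. Let $F_i$ be the span of the first $i$, and let $l_i$ count the voters whose row lies in $F_i$. We show that $l_i>2l_{i-1}$ for $1\le i\le r$.

Write $u_i=a+c$ with $a\in F_{i-1}$ and $0\ne c\perp F_{i-1}$. Put $v=-a+Tc$, with $T$ so large that $\langle u_i,v\rangle>0$. Choose $y\perp F_i$ such that $|\langle g,y\rangle|>|\langle g,v\rangle|$ for every row $g\notin F_i$.

The comparisons $(u_i,v+y)$ and $(u_i,v-y)$ together receive more than $l$ right votes. A row outside $F_i$ is right on at most one of them. A row $g\in F_{i-1}$ is right on neither, since $\langle g,u_i\rangle\langle g,v\pm y\rangle=-\langle g,a\rangle^2$. Thus $l<(l-l_i)+2(l_i-l_{i-1})$, as required. □

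## 6 CONCLUSION

Data-dependent linear projections can answer all comparisons for all queries by majority vote. In the worst case, doing so with polynomially many voters takes dimension $\Theta(\log n)$. These results describe what a vote can represent; we do not propose the families as a practical index.

Two questions remain open. The first is the right exponent of $n$ above the threshold, which lies between 2 and 5. The second is whether, for fixed $t\ge2$, every $n$-point set has an exact family of size $2^{O(n^2)}$.

## APPENDIX: PROOF OF THEOREM 3.1

Put $D=3t$. Call a $D\times D$ matrix $M$ *admissible* if $\|M\|=1$ and $M=A-\beta I$, where $\beta\ge0$ and $A$ is positive semidefinite of rank at most $t$. For a unit vector $w$, put $\cos(z,w)=\langle z,w\rangle/\|z\|$, with $\cos(0,w)=0$.

We use two elementary facts. A coordinate of a uniform point on $\mathcal S^{D-1}$ has density at most $\sqrt D/2$. Also, for nonzero $z,z'$,
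$$|\cos(z,w)-\cos(z',w)|\le2\|z-z'\|/\|z'\|. \tag{2}$$

The first lemma gives one test that detects a bias, of the same sign, in every admissible matrix. Below, $Z\sim N(0,1)$ and $y\sim N(0,I_D)$.

**Lemma A.1.** *There are numbers $e^{-O(t)}\le\kappa\le1\le\Lambda\le e^{O(t)}$, a function $h\ge0$ with $\mathbb Eh(Z)^2\le\Lambda^2$, and an odd $\Lambda$-Lipschitz function $\psi$ on $[-1,1]$, such that:*

*(i) $\mathbb E_y\big[h(\langle w,y\rangle)\operatorname{sgn}\langle z,y\rangle\big]=\psi(\cos(z,w))$ for all $z$ and all unit $w$;*

*(ii) $\mathbb E_w\,\psi(\cos(Mw,w))\le-\kappa$ for every admissible $M$, where $w$ is uniform on $\mathcal S^{D-1}$.*

*Proof.* We make no attempt to optimize constants. Set
$$\nu=10^{16}t+1,\qquad\rho=\sqrt{t/\nu},\qquad B=(\rho/10^6)^t,\qquad H=300\sqrt t.$$
Define $\sigma(x)=\mathbb E\operatorname{sgn}(Z+Hx)$ and
$$\psi(x)=x^\nu-\tfrac B2\,\sigma(x),\qquad\kappa=B/16,\qquad\Lambda=4\nu+e^{H^2/2}.$$
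Then $\psi$ is odd, and its Lipschitz constant is at most $\nu+H\le\Lambda$.

For (i), let $\mathrm{He}_\nu$ be the monic Hermite polynomial for the standard Gaussian. Put $c_\nu=\mathbb E[\mathrm{He}_\nu(Z)\operatorname{sgn}Z]$ and $P=\mathrm{He}_\nu/c_\nu$. We have $|c_\nu|=\sqrt{2/\pi}\,(\nu-2)!!$ and $\mathbb E\,\mathrm{He}_\nu(Z)^2=\nu!\le(\nu!!)^2$. So $P(Z)$ has $L^2$ norm at most $2\nu$. Take
$$h(x)=P(x)+|P(x)|+\tfrac B2e^{-Hx-H^2/2}.$$
This function is nonnegative and has $L^2$ norm at most $\Lambda$.

If standard Gaussians $Z,Z'$ are jointly Gaussian with correlation $x$, then $\mathbb E[\mathrm{He}_\nu(Z')\mid Z]=x^\nu\mathrm{He}_\nu(Z)$. So the first term of $h$ contributes $\cos(z,w)^\nu$ to (i). The second term is even and contributes zero. The third shifts the mean of $y$ to $-Hw$ and contributes $-\frac B2\sigma(\cos(z,w))$.

For (ii), write $\xi=\cos(Mw,w)$, with positive and negative parts $\xi_+$ and $\xi_-$. Choose coordinates in which $A=\operatorname{diag}(a_1,\dots,a_t,0,\dots,0)$. Write $w=g/\|g\|$ with $g$ standard Gaussian.

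The vectors $Aw$ and $Mw$ have the same component orthogonal to $w$, and $\langle Aw,w\rangle\ge\langle Mw,w\rangle$. So if $\xi>0$, then $\xi\le\cos(Aw,w)\le(w_1^2+\dots+w_t^2)^{1/2}$. The sum has law $\mathrm{Beta}(t/2,t)$, which gives
$$\mathbb E\,\xi_+^\nu\le\prod_{i=0}^{t-1}\frac{t/2+i}{t/2+\nu/2+i}\le(3\rho^2)^t\le B/16. \tag{3}$$

*Case 1: $\operatorname{tr}A\le18000\,t\beta$.* Then $\beta>0$. As $\xi$ is invariant under scaling $M$, we may take $\beta=1$. Consider the event that $\sum_{i>t}g_i^2\ge t$ and $|g_i|\le\rho/(1+a_i)$ for all $i\le t$. The first condition has probability at least $1/5$ by Cantelli's inequality. By independence and the AM-GM inequality, the event has probability at least
$$\frac15\prod_{i\le t}\frac{\rho}{3(1+a_i)}\ \ge\ \Big(\frac\rho{15\cdot18001}\Big)^t.$$
On this event $\|Aw\|\le\rho$. So $\xi\le-\sqrt{1-\rho^2}$, and $\xi_-^\nu\ge e^{-\rho^2\nu}=e^{-t}$. Since $15e\cdot18001<10^6$, we get $\mathbb E\,\xi_-^\nu\ge B$. With (3), this gives $\mathbb E\psi(\xi)\le B/16-B+B/2\le-\kappa$.

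*Case 2: $\operatorname{tr}A>18000\,t\beta$.* By Markov's inequality applied to $\exp(-150\,g^{\mathsf T}Ag/\operatorname{tr}A)$,
$$\Pr\big(g^{\mathsf T}Ag\le\operatorname{tr}A/300\big)\le e^{1/2}\prod_i\big(1+300a_i/\operatorname{tr}A\big)^{-1/2}\le\sqrt{e/301}<0.1.$$
Also $\Pr(\|g\|^2>30t)\le0.1$. So with probability at least $0.8$,
$$a:=w^{\mathsf T}Aw\ \ge\ \operatorname{tr}A/(9000t)\ \ge\ 2\beta.$$
In that event, $\langle Mw,w\rangle\ge a/2$ and $\|Mw\|\le\frac32\|Aw\|\le\frac32\sqrt{a\operatorname{tr}A}$. Hence $\xi\ge\frac13\sqrt{a/\operatorname{tr}A}\ge1/H$. Since $\sigma(1/H)>0.68$, we get $\mathbb E\sigma(\xi)\ge0.8\cdot0.68-0.2>1/4$. With (3), this gives $\mathbb E\psi(\xi)\le B/16-B/8=-\kappa$. □

Next we replace the sphere by a finite set. Put
$$\zeta=\frac\kappa{32\Lambda},\qquad K=\frac{\sqrt D}{\zeta^2},\qquad F_M(w)=\begin{cases}\psi(\cos(Mw,w))&\text{if }\|Mw\|\ge\zeta/\sqrt D,\\ \Lambda&\text{otherwise.}\end{cases}$$

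**Lemma A.2.** *There is a set $W=-W$ of $e^{O(t)}$ rational points of $\mathcal S^{D-1}$ such that, for every admissible $M$, the average of $F_M$ over $W$ is at most $-\kappa+10\Lambda\zeta$.*

*Proof.* The sets $\{w:\cos(Mw,w)>x\}$ and $\{w:\|Mw\|<x\}$ are defined by boundedly many polynomial inequalities of degree at most four. They form a class of VC dimension $O(D^4)$. By the VC theorem, some set of $O(D^4/\zeta^2)$ points approximates all their measures to within $\zeta$. These sets are symmetric, so we may add the antipodal points.

Fix $M$. Since $\psi(\xi)=\psi(-1)+\int_{-1}^1\psi'(x)\mathbf 1_{\xi>x}\,dx$, the sample average of $\psi(\cos(Mw,w))$ is at most $-\kappa+2\Lambda\zeta$. The matrix $M$ has an eigenvalue $\pm1$. By the density bound, the event $\|Mw\|<2\zeta/\sqrt D$ therefore has measure at most $2\zeta$. Its sample frequency is at most $3\zeta$.

Rational points are dense in the sphere. Move each sample point $w$ by at most $\zeta^2/\sqrt D$ to a rational point $w'$, keeping the points distinct and the set symmetric. If $\|Mw\|\ge2\zeta/\sqrt D$, then $\|Mw'\|\ge\zeta/\sqrt D$, and by (2) the cosine changes by at most $2\zeta$. For the other points, use $F_M(w')\le\psi(\cos(Mw,w))+2\Lambda$. The average is at most $-\kappa+(2+2+6)\Lambda\zeta$. □

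*Proof of Theorem 3.1.*

**The point set.** Choose $C$ so that $C^t\ge2|W|$. Put $n_1=\lfloor n/(2|W|)\rfloor$ and $n_2=n-n_1|W|$. Then $n_2\ge2$ and $n_1n_2\ge n^2/(8|W|)$. In $\mathbb R\times\mathbb R^D\subseteq\mathbb R^d$, let
$$\mathcal P=\{(0,2^{-i}w):w\in W,\ 1\le i\le n_1\}\ \cup\ \{(-2^{jn_1},0):0\le j<n_2\}.$$
Its differences include positive multiples of $(1,0)$ and of $(1,2^{-s}w)$, for every $w\in W$ and every $s=i+jn_1\in\{1,\dots,n_1n_2\}$.

Fix an integer $1\le S\le n_1n_2$, and put $\varepsilon=\kappa/(96\Lambda K)$. We prove that
$$\text{every $\gamma$-correct family with }\gamma\le4^{-S}/K^2\text{ has }l\ge(1+\varepsilon)^S. \tag{4}$$
Increasing $\gamma$ preserves correctness, so assume $\gamma=4^{-S}/K^2$. We may also assume $l\le2^S$.

**Normalizing the voters.** We use only queries in $\mathbb R\times\mathbb R^D$, and restrict the voters to this space. Voters that vanish on it are never right, and we discard them. For any other voter, write
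$$Q=G^{\mathsf T}G=\begin{pmatrix}\beta&b^{\mathsf T}\\ b&A\end{pmatrix},\qquad M=A-\beta I.$$
Since $A$ is singular, $\beta\le\|M\|$. Hence $\|A\|\le2\|M\|$ and $\|Q\|\le\beta+\|A\|\le3\|M\|$. In particular $M\ne0$, and we rescale the voter so that $M$ is admissible. Put $r=\|b\|$, and note that $r\le\sqrt{\beta\|A\|}\le2$.

**The balance condition.** Suppose that $\|u\|=\|v\|$ in (1), and that the angle between $u$ and $v$ has cosine $c\in(\gamma,1)$. The ratio of the two distances is then $\sqrt{(1+c)/(1-c)}>1+\gamma$. Votes are unchanged by positive scaling of $u$ or $v$. So let $u$ be a positive multiple of a difference, let $0\ne v_0\perp u$, and take $v=v_0+2\gamma\|v_0\|u/\|u\|$. Its cosine with $u$ exceeds $\gamma$, so most voters satisfy
$$u^{\mathsf T}Qv_0>-6\gamma\|u\|\|v_0\|.$$

Apply this to $u=(1,\theta w)$ and $v_0=(-\theta\langle w,y\rangle,y)$. Here $w\in W$, $y\ne0$, and $\theta\in\{0,2^{-1},\dots,2^{-S}\}$. We have $\|u\|\|v_0\|\le\frac54\|y\|$ and $u^{\mathsf T}Qv_0=\langle z,y\rangle$, where
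$$z=b+\theta Mw-\theta^2\langle b,w\rangle w.$$
Therefore
$$\text{more than half of the voters satisfy }\langle z,y\rangle>-8\gamma\|y\|. \tag{5}$$
We also record that
$$\|z-b\|\le2\theta,\qquad\|z-\theta Mw\|\le r. \tag{6}$$

**One voter has small $r$.** Use (5) with $\theta=0$, for both $y$ and $-y$. For every $y\ne0$, some voter then has $|\langle b,y\rangle|<8\gamma\|y\|$. Some fixed voter satisfies this with probability at least $1/l$ over $y$. By the density bound, that voter has
$$r\le8\gamma\sqrt D\,l\le2^{-S}/K. \tag{7}$$

**Scoring a voter.** Now let $\theta\in\{2^{-1},\dots,2^{-S}\}$. Let $\chi(z,y)$ be $1$ if the inequality in (5) holds, and $-1$ otherwise. Define
$$f(\theta,w)=\mathbb E_y\big[h(\langle w,y\rangle)\chi(z,y)\big],\qquad\Phi(\theta)=\frac1{|W|}\sum_{w\in W}f(\theta,w).$$
Write $\Phi_k$ for the score of voter $k$. Since $h\ge0$, condition (5) gives
$$\sum_k\Phi_k(\theta)\ge0. \tag{8}$$

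We always have $f\le\Lambda$. If $z\ne0$, then $\chi(z,y)$ differs from $\operatorname{sgn}\langle z,y\rangle$ with probability at most $4\gamma\sqrt D/\|z\|$. Moreover, $\gamma\sqrt D\le\theta^2\zeta^2/K$. Lemma A.1(i) and Cauchy-Schwarz yield
$$f(\theta,w)\le\psi(\cos(z,w))+\frac{4\Lambda\zeta\theta}{\sqrt{K\|z\|}}. \tag{9}$$
We deduce two estimates:
$$\Phi(\theta)\le12\Lambda\theta/r\quad\text{if }r>0,\qquad\qquad\Phi(\theta)\le-\kappa/2\quad\text{if }\theta\ge Kr. \tag{10}$$

The first is immediate when $\theta\ge r/4$. Otherwise (6) gives $\|z\|\ge r/2$. Since $r\le2$, the last term of (9) is then at most $8\Lambda\theta/r$. By (2) and (6), $\psi(\cos(z,w))\le\psi(\cos(b,w))+4\Lambda\theta/r$. Finally, $\psi(\cos(b,w))$ averages to zero, because $\psi$ is odd and $W=-W$.

For the second, consider $w$ with $\|Mw\|\ge\zeta/\sqrt D=1/(K\zeta)$. By (6),
$$\|z-\theta Mw\|\le\theta/K\le\zeta\|\theta Mw\|,$$
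and hence $K\|z\|\ge\theta$. Now (2) and (9) give $f(\theta,w)\le F_M(w)+6\Lambda\zeta$. The same bound holds for the remaining $w$, where $F_M(w)=\Lambda$. Lemma A.2 gives $\Phi(\theta)\le-\kappa+16\Lambda\zeta=-\kappa/2$.

**Summing over scales.** Put $\omega=1+\varepsilon\le3/2$ and $\Psi=\sum_{s=1}^S\omega^s\Phi(2^{-s})$. For a given voter, let $a$ be the number of $s\in\{1,\dots,S\}$ with $2^{-s}\ge Kr$. By (10), the terms with $s\le a$ contribute at most
$$-\frac\kappa{2\varepsilon}\big(\omega^{a+1}-\omega\big).$$
For $a<s\le S$ we have $2^{-s}/r<K2^{-(s-a-1)}$. These terms contribute at most
$$12\Lambda K\,\omega^{a+1}\sum_{i\ge0}(\omega/2)^i\ \le\ 48\Lambda K\,\omega^{a+1}\ =\ \frac\kappa{2\varepsilon}\,\omega^{a+1}.$$
Thus every voter has $\Psi\le\kappa\omega/(2\varepsilon)$. The voter in (7) has $a=S$, so the second contribution is absent and $\Psi\le(1-\omega^S)\,\kappa\omega/(2\varepsilon)$. By (8),
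$$0\ \le\ \sum_k\Psi_k\ \le\ \frac{\kappa\omega}{2\varepsilon}\,\big(l-\omega^S\big).$$
This proves (4).

Finally, given $0\le\gamma\le1$, take
$$S=\Big\lfloor\min\Big\{\frac{n^2}{8|W|},\ \log_4\frac1{\gamma K^2}\Big\}\Big\rfloor.$$
Then $l\ge e^{\varepsilon S/2}$. This follows from (4) when $S\ge1$, and is trivial otherwise. Since $\varepsilon(1+\log_2K)/2\le\ln2$, we obtain
$$l\ \ge\ \tfrac12\exp\Big(\frac\varepsilon{16|W|}\min\{n^2,\ln(1/\gamma)\}\Big).$$
Both $|W|$ and $1/\varepsilon$ are at most $e^{O(t)}$, so the theorem holds for a sufficiently large absolute constant $C$. □
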